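\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{times}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ac}{\mathcal{A}^{c}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{assumption}[1]
{\par\medskip\noindent{\bf #1}\hspace{0.5em}\it}{\par\medskip}

\begin{document}

\title{Sparsistency beyond the irrepresentable condition\\
for $\ell_{1}$ penalized M-estimators, with universality and hardness\\
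results for linear SVM and logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\ell_1$-penalized least squares, the irrepresentable condition decides, except on its boundary, whether the regularization path eventually contains the true signs (sparsistency).
Rocha, Wang and Yu (2009) stated the same for general convex losses, with the Hessian of the risk in place of the covariance matrix.
We show that the necessity half of this statement is false, and we determine what holds instead when the distribution is fixed and $n\to\infty$.
Our first result is a criterion along the whole population path which, under standard regularity conditions, is necessary and sufficient apart from boundary cases.
Our second result shows that, for correctly specified logistic regression, the Hessian condition is necessary for all parameters and all standardized linear coordinates if and only if the predictors are elliptical.
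Our third result shows that any finite sequence of points on the $\ell_1$ path of any strictly convex function lies on the population path of a linear SVM, and that a correctly specified logistic regression can follow it arbitrarily closely with the same signs.
Finally, we prove that deciding sparsistency is NP-hard for both classifiers, for explicitly given distributions with a single inactive predictor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a response $Y$ is related to predictors $X\in\bbR^{p}$ by means of an intercept $a$ and a coefficient vector $b$.
Given independent copies $Z_1,\dots,Z_n$ of $Z=(Y,X)$ and a loss $L$ that is convex in $t=(a,b)$, variables are commonly selected by computing
\begin{equation}
\label{eq:estimate}
\hat\theta_n(\lambda)\in\argmin_{t=(a,b)}\big[R_n(t)+\lambda\|b\|_1\big],
\qquad R_n(t):=\frac1n\sum_{i=1}^{n}L(Z_i,t).
\end{equation}
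The target is the minimizer $\theta=(\alpha,\beta)$ of the risk $R(t):=\bbE L(Z,t)$.
We call $t$ \emph{sign-correct} if $\sign(b)=\sign(\beta)$, where $\sign(0)=0$.
Let $\calE_n$ be the event that \eqref{eq:estimate} has a sign-correct solution for some $\lambda\ge0$.
The estimator is \emph{sparsistent} if $\bbP(\calE_n)\to1$.

For the squared error loss, sparsistency is settled by one number computed from $\sign(\beta)$ and the covariance of $X$, unless that number is zero \citep{zhao,zou,wainwright}.
\citet{rocha} sought the corresponding test for other losses, in part to compare the linear support vector machine (SVM) with logistic regression.
They replaced the covariance by the Hessian of $R$ at $\theta$, and their Theorem~5 states that the resulting \emph{generalized irrepresentability} (GI) condition is again necessary and sufficient.
Sufficiency has since been proved in many high-dimensional settings \citep{ravikumar,bach,lee,li}.
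The other converses that we know of for non-quadratic losses concern a neighborhood of $\theta$: \citet{lee} assume that the estimate is consistent, and \citet{bento} assume that $\lambda_n\to0$.
But an estimate can have the correct signs while staying far from $\theta$, and there a non-quadratic risk is not described by its Hessian at $\theta$.
This paper studies that part of the path.
Unless we say otherwise, the distribution of $Z$ is fixed and $n\to\infty$.

Our first result (Theorem~\ref{thm:criterion}) replaces the GI index by a function $\eta(\lambda)$ whose limit at $\lambda=0$ is the GI index.
Under standard regularity conditions, and apart from boundary cases, the estimator is sparsistent exactly when this function is positive somewhere.
This is an elementary population version of the witness argument of \citet{wainwright}, and it serves as the tool for what follows.

Our second result (Theorem~\ref{thm:elliptical}) says when the limit at zero suffices.
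For correctly specified logistic regression, the GI condition is necessary for all parameters and all standardized linear coordinates if and only if the predictors are elliptical.
The favorable role of Gaussian and elliptical predictors is well known \citep{liduan,rocha,neykov}; the new part is the converse.
We also give a mixture of two Gaussians for which logistic regression is sparsistent although its GI index is arbitrarily negative (Theorem~\ref{thm:mixture}).
This refutes Theorem~5(b) of \citet{rocha}.

Our third result (Theorem~\ref{thm:universal}) characterizes the finite sequences of points through which the population path of an SVM can pass as the distribution varies.
They are the same as for arbitrary convex functions, and a correctly specified logistic regression can follow each of them approximately, with the exact signs.
In particular, the path of either classifier can visit any finite list of nonempty models, with repetitions, in any order.
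Earlier work gave paths with exponentially many pieces for the Lasso \citep{mairal} and for the $\ell_2$-penalized SVM \citep{gartner}.

Our last result (Theorem~\ref{thm:hard}) gives a negative answer to the question of \citet{rocha}.
Deciding whether a given distribution is sparsistent is NP-hard, for the SVM and for correctly specified logistic regression.
The predictors in this result are finite mixtures of uniform distributions on segments, with rational parameters written in binary, and only one of them is inactive.
So, unless $\mathrm P=\mathrm{NP}$, no condition that can be checked in polynomial time is both necessary and sufficient for either classifier.
The closest precedent is due to \citet{disser}, who encoded \textsc{Partition} in the path of a parametric flow problem, and we borrow their idea of letting a path enumerate candidate solutions.
Here the search has to be carried out by a classification risk, and the conclusion has to hold for the sample path, including its part near $\lambda=0$.

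Section~\ref{sec:criterion} gives the criterion.
Section~\ref{sec:elliptical} treats the necessity of the GI condition.
Section~\ref{sec:classifiers} contains the universality and hardness results, and Section~\ref{sec:discussion} discusses their scope.
The proofs are in Appendix~\ref{sec:proofs}.

\section{Model selection consistency along the population path}
\label{sec:criterion}

\subsection{Loss functions}

Write $\A=\{j:\beta_j\ne0\}$, $q=|\A|$ and $s=\sign(\beta_\A)$.
Let $\I$ consist of the index of the intercept together with $\A$, and put $\tilde s=(0,s)\in\bbR^{\I}$.

\begin{assumption}{Loss Assumptions (LA)}
\begin{enumerate}
\item[L1.] $L(z,\cdot)$ is convex on $\bbR^{1+p}$, and $\bbE L(Z,t)^2<\infty$ for every $t$.
\item[L2.] $R$ has a unique minimizer $\theta$, and $1\le q<p$.
\item[L3.] $L(Z,\cdot)$ is almost surely differentiable at $\theta$, the covariance matrix $J$ of $\nabla L(Z,\theta)$ is positive definite, and $R(\theta+u)=R(\theta)+\frac12u^{T}Hu+o(\|u\|^2)$ with $H$ positive definite.
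\end{enumerate}
\end{assumption}

These are essentially the assumptions of \citet{rocha}, with square integrability and nonsingularity of $J$ added.
The \emph{GI index} is
\begin{equation}
\label{eq:gi}
\eta_0:=1-\big\|H_{\Ac,\I}\,H_{\I,\I}^{-1}\,\tilde s\big\|_\infty .
\end{equation}
The expression in \citet{rocha} lacks a term containing the product $H_{\Ac,\alpha}H_{\alpha,\A}$.
The two expressions agree for the symmetric distributions of Theorems~\ref{thm:mixture} and~\ref{thm:hard}, where that product vanishes.

\subsection{The path index}

A sign-correct solution of \eqref{eq:estimate} minimizes $R_n(t)+\lambda s^{T}b_\A$ subject to $b_{\Ac}=0$.
For $\lambda>0$ we therefore consider the possibly empty set
\[
\calS(\lambda):=\argmin\big\{R(t)+\lambda s^{T}b_\A:\ b_{\Ac}=0\big\}.
\]
Call $\lambda$ \emph{admissible} if some $t\in\calS(\lambda)$ has $s_jb_j\ge0$ for all $j\in\A$.
At each such $t$ there is a subgradient $g\in\partial R(t)$ with $g_\I=-\lambda\tilde s$.
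The \emph{path index} is
\begin{equation}
\label{eq:index}
\eta(\lambda):=\sup\big(1-\|g_{\Ac}\|_\infty/\lambda\big),
\end{equation}
the supremum being over all such pairs $(t,g)$.
Call $\lambda$ \emph{regular} if $\calS(\lambda)$ is a single point $\theta(\lambda)$, this point is sign-correct, and $R$ is differentiable there.
In that case $\eta(\lambda)=1-\|\nabla_{\Ac}R(\theta(\lambda))\|_\infty/\lambda$.

\begin{theorem}
\label{thm:criterion}
Assume L1 and L2.
\begin{enumerate}
\item[a)] If $\eta(\lambda)>0$ for some regular $\lambda$, then almost surely every solution $\hat\theta_n(\lambda)$ at this fixed $\lambda$ is sign-correct for all large $n$. In particular, the estimator is sparsistent.
\end{enumerate}
If L3 also holds, then:
\begin{enumerate}
\item[b)] All small $\lambda>0$ are admissible, and $\eta(\lambda)\to\eta_0$ as $\lambda\downarrow0$.
\item[c)] If $\eta_0<0$ and $\eta(\lambda)<0$ for every admissible $\lambda$, then $\limsup_n\bbP(\calE_n)\le\frac12$.
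\end{enumerate}
\end{theorem}

Part (c) covers every choice of $\lambda$, including one that uses the data and the true parameter.
When $R$ is differentiable and strictly convex, only boundary cases are left open: those in which the supremum of $\eta$ is zero, or $\eta$ is positive only where an active coefficient is exactly zero.

For a quadratic risk, $\eta(\lambda)=\eta_0$ for all admissible $\lambda$, and we recover the dichotomy of \citet{zhao}.
For a twice continuously differentiable risk with positive definite Hessian, $\eta(\lambda)$ is given by \eqref{eq:gi} with $H$ replaced by the average of the Hessian over the segment from $\theta$ to $\theta(\lambda)$.
The converse in \citet{rocha} goes wrong by using the quadratic approximation at $\theta$ for all values of $\lambda$.

\section{Necessity of the GI condition}
\label{sec:elliptical}

For $Y\in\{-1,1\}$, logistic regression and the SVM use $L(Z,t)=\ell(Y(a+b^{T}X))$ with $\ell(r)=\log(1+e^{-r})$ and $\ell(r)=(1-r)_+$, respectively.
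Let $\sigma(r)=1/(1+e^{-r})$.
Logistic regression is \emph{correctly specified} if $\bbP(Y=1\mid X)=\sigma(\alpha+\beta^{T}X)$.

\subsection{A characterization of elliptical predictors}

Let $X^0\in\bbR^p$ have mean zero and a finite nonsingular covariance matrix $\Sigma$.
It is \emph{elliptical} if the law of $\Sigma^{-1/2}X^0$ is orthogonally invariant.
A \emph{standardization} of $X^0$ is an invertible linear image of $X^0$ whose coordinates have unit variance.

\begin{theorem}
\label{thm:elliptical}
Let $p\ge2$. For correctly specified logistic regression, the following are equivalent:
\begin{enumerate}
\item[i)] $X^0$ is elliptical.
\item[ii)] For every standardization $X$ of $X^0$ and every $(\alpha,\beta)$ with $1\le q<p$, if $\eta_0<0$ then the estimator is not sparsistent.
\end{enumerate}
If $X^0$ is bounded, the same equivalence holds for every correctly specified canonical generalized linear model with loss $\Psi(a+b^{T}X)-Y(a+b^{T}X)$, where $\Psi:\bbR\to\bbR$ is the cumulant generating function of a nondegenerate, non-Gaussian distribution.
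\end{theorem}

Among these generalized linear models and the Gaussian one, least squares is therefore the only one for which the GI condition is necessary under every predictor distribution.

\subsection{Mixed Gaussian predictors}

The next result treats predictors of the kind used in the simulations of \citet{rocha}.

\begin{theorem}
\label{thm:mixture}
Let $X\sim\frac12N(\mu\one,I_p)+\frac12N(-\mu\one,I_p)$ with $\mu>0$.
Let logistic regression be correctly specified with $\alpha=0$ and $\beta=B\one_\A$, where $B>0$ and $1\le q<p$. Then:
\begin{enumerate}
\item[a)] The estimator is sparsistent for every $B$, at a fixed $\lambda>0$. This remains true if $\mu$, $q$ and $B$ are fixed and $p$ grows with $\log p=o(n)$.
\item[b)] $\eta_0\to1-q\mu^2$ as $B\to\infty$.
\end{enumerate}
\end{theorem}

The inequality $q\mu^2>1$ holds exactly when $\beta^{T}X$ is bimodal.
With a strong signal, the GI condition thus fails when the separating hyperplane runs through the valley between two clusters, and yet the correct model is selected.

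\section{Application to SVM and logistic regression classifiers}
\label{sec:classifiers}

Theorem~\ref{thm:criterion} asks for a search along a curve.
We now show that the two classifiers place no special restriction on this curve, and that the search is computationally hard.

\subsection{Universality of the regularization paths}

\begin{theorem}
\label{thm:universal}
Let $p,K\ge2$, and let $\gamma_1,\dots,\gamma_K\in\bbR^p$ have norms $r_k=\|\gamma_k\|_1$ with $0<r_1<\dots<r_K$.
The following are equivalent:
\begin{enumerate}
\item[i)] Some convex $F:\bbR^p\to\bbR$ has $\gamma_k$ as its only minimizer on $\{\|b\|_1\le r_k\}$, for every $k$.
\item[ii)] For every $k<K$ there is $z_k$ with $\|z_k\|_\infty\le1$, $z_k^{T}\gamma_k=r_k$ and $z_k^{T}\gamma_l>r_k$ for all $l>k$.
\item[iii)] There are a finitely supported distribution of $(Y,X)$ and numbers $\lambda_1>\dots>\lambda_K=0$ such that, for the hinge loss, $(0,\gamma_k)$ is the only minimizer of $R(t)+\lambda_k\|b\|_1$.
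\end{enumerate}
When they hold, we also have:
\begin{enumerate}
\item[a)] For every $\delta>0$ there are a correctly specified logistic regression, with finitely supported $X$ and $\theta=(0,\gamma_K)$, and numbers $\lambda_1>\dots>\lambda_{K-1}>0$ such that the minimizer of $R(t)+\lambda_k\|b\|_1$ is within $\delta$ of $(0,\gamma_k)$ and has the signs of $\gamma_k$.
\item[b)] The distributions in (iii) and (a) can be chosen so that, almost surely, every $\hat\theta_n(\lambda_k)$ with $k<K$ has the signs of $\gamma_k$ for all large $n$.
\end{enumerate}
\end{theorem}

Condition (ii) says that the path never returns across a suitable supporting hyperplane of an $\ell_1$ ball that it has left.
It is analogous to self-contractedness, which plays the same role for gradient flows of convex functions \citep{durand}.
\citet{bolte} construct irregular paths for general smooth convex functions.
The point of Theorem~\ref{thm:universal} is that two fixed losses already produce every possible finite configuration.

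\begin{corollary}
\label{cor:models}
Let $p,K\ge2$, and let $S_1,\dots,S_K$ be nonempty subsets of $\{1,\dots,p\}$, not necessarily distinct.
For the SVM, and for correctly specified logistic regression, there is a distribution with $\A=S_K$ whose sample path visits the supports $S_1,\dots,S_{K-1}$ in this order with probability tending to one.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:universal} with $\gamma_k=k\one_{S_k}/|S_k|$ and $z_k=\one$.
\end{proof}

Already for $p=2$, the path can thus enter and leave the sign-correct model any prescribed number of times.
For a strictly convex quadratic risk, in contrast, each sign pattern occupies a single interval of $\lambda$ \citep{mairal}.

\subsection{No local condition is necessary for the SVM}

One might try to repair the GI condition by using higher derivatives of $R$ at $\theta$.
For the hinge loss this cannot work, because every local shape of the risk in a broad class is compatible with sparsistency.

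\begin{theorem}
\label{thm:local}
Under $\bbP$, let $X$ have an everywhere positive density and finite second moments, let $0<\bbP(Y=1\mid X)<1$ almost surely, and let the hinge risk $R$ satisfy L2.
For every small $\eps>0$ there is a point $(y,x)$, depending on $\eps$, such that under $(1-\eps)\bbP+\eps\delta_{(y,x)}$ the hinge risk equals $(1-\eps)R$ on a neighborhood of $\theta$ and the SVM is sparsistent.
\end{theorem}

\subsection{Deciding sparsistency is NP-hard}

A \emph{segment design} is given by finitely many rational vectors $x_i\in\bbR^p$, positive rational weights $\pi_i$ and a rational vector $\beta$.
An index $i$ is drawn with probability proportional to $\pi_i$, and $X=Vx_i$, where $V$ is independent of $i$ and uniform on $[-2,2]$.
The response satisfies $\bbP(Y=1\mid X)=G(\beta^{T}X)$, where
\[
G=\sigma\ \text{ for logistic regression},\qquad
G(r)=\min\big\{1,(2+r)_+/4\big\}\ \text{ for the SVM}.
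\]
The problem \textsc{Partition} asks whether given positive integers $c_1,\dots,c_N$ admit signs $e_i\in\{-1,1\}$ with $\sum_ie_ic_i=0$.
It is NP-complete \citep{karp}.

\begin{theorem}
\label{thm:hard}
For each of the two classifiers, there is a polynomial-time algorithm that maps an instance of \textsc{Partition} to a segment design satisfying LA, with risk minimizer $(0,\beta)$, $q=p-1$ and $\eta_0\le-\frac12$, such that:
\begin{enumerate}
\item[a)] If the instance has a solution, then $\eta(\lambda)=1$ for some regular $\lambda$, and $\bbP(\calE_n)\to1$.
\item[b)] If it has none, then $\eta(\lambda)\le-\frac12$ for every admissible $\lambda$, and $\limsup_n\bbP(\calE_n)\le\frac12$.
\end{enumerate}
Hence deciding whether a segment design is sparsistent is NP-hard, both for the SVM and for correctly specified logistic regression.
\end{theorem}

The difficulty does not come from the boundary cases of Theorem~\ref{thm:criterion}: the supremum of the path index is either $1$, its largest possible value, or at most $-\frac12$.
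For least squares, these two alternatives are told apart by solving one linear system.

\section{Discussion and concluding remarks}
\label{sec:discussion}

The GI condition of \citet{rocha} describes the end of the path near the risk minimizer.
It describes the whole sign-correct part of the path for least squares, and for correctly specified logistic regression with elliptical predictors.
In general it does not.
A negative GI index therefore does not show that a classifier fails to be sparsistent, and counts of negative indices, such as those in Table~1 of \citet{rocha}, do not by themselves rank the SVM and logistic regression.
Their simulations include mixed Gaussian designs with a negative index and frequent sign recovery.
Theorem~\ref{thm:criterion} allows this, but we have not examined those particular designs.

Three limitations should be kept in mind.
First, sparsistency only asserts that a suitable $\lambda$ exists, and we do not show how to choose it from data.
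Second, the distributions of Section~\ref{sec:classifiers} are worst-case constructions whose predictors are not standardized.
Third, the reduction in Theorem~\ref{thm:hard} uses numbers of exponential magnitude, and its interval of successful $\lambda$ can be very short.
It concerns the limit $n\to\infty$ and does not prevent a grid search from finding a long interval when one exists.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of theoretical results}
\label{sec:proofs}

We use the following facts about finite convex functions $f_n,f$ on a Euclidean space with $f_n\to f$ on a dense set.
The convergence is uniform on compact sets \citep[Theorem~10.8]{rockafellar}.
If $t_n\to t$ and $g_n\in\partial f_n(t_n)$, then the distance from $g_n$ to $\partial f(t)$ tends to zero \citep[Theorem~24.5]{rockafellar}.
If $f$ has a unique minimizer, then its level sets are bounded, and comparing values on a small sphere shows that minimizers of $f_n$ exist for large $n$ and converge to it.
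By the strong law, these facts apply almost surely to $R_n\to R$.

\subsection{Proof of results in Section~\ref{sec:criterion}}

\begin{lemma}
\label{lem:stable}
Assume L1. Let $\lambda>0$, and let $R(t)+\lambda\|b\|_1$ have a unique minimizer $t=(a,b)$, where $b$ has support $S$.
Suppose that every $g\in\partial R(t)$ with $g_S=-\lambda\sign(b_S)$ satisfies $|g_j|<\lambda$ for all predictors $j\notin S$.
Then almost surely every $\hat\theta_n(\lambda)$ has the signs of $b$ for all large $n$.
\end{lemma}
\begin{proof}
The estimates converge to $t$, so their signs on $S$ are eventually those of $b$.
If a coordinate $j\notin S$ were nonzero along a subsequence, the optimality conditions would give $g_n\in\partial R_n(\hat\theta_n(\lambda))$ with $g_{n,S}=-\lambda\sign(b_S)$ and $|g_{n,j}|=\lambda$.
A limit point of $g_n$ contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
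\textbf{Proof of a).}
Let $t=\theta(\lambda)$ and $g=\nabla R(t)$.
The inequality $R(t')\ge R(t)+g^{T}(t'-t)$ gives
\begin{equation}
\label{eq:witness}
R(t')+\lambda\|b'\|_1\ \ge\ R(t)+\lambda\|b\|_1+\big(\lambda-\|g_{\Ac}\|_\infty\big)\|b'_{\Ac}\|_1 .
\end{equation}
So $t$ minimizes the penalized risk, and any minimizer $t'$ has $b'_{\Ac}=0$.
Since $s^{T}b'_\A\le\|b'\|_1$, such a $t'$ lies in $\calS(\lambda)$ and equals $t$.
Lemma~\ref{lem:stable} applies.

\textbf{Proof of b).}
As $\lambda\downarrow0$, the set $\calS(\lambda)$ is eventually nonempty and shrinks to $\theta$, so $\lambda$ is admissible.
The convex functions $\rho^{-2}[R(\theta+\rho u)-R(\theta)]$ converge to $\frac12u^{T}Hu$ as $\rho\downarrow0$.
Hence $g=H(t-\theta)+o(\|t-\theta\|)$, uniformly over $g\in\partial R(t)$.
If $b_{\Ac}=0$ and $g_\I=-\lambda\tilde s$, it follows that $(t-\theta)_\I=-\lambda H_{\I,\I}^{-1}\tilde s+o(\lambda)$ and $g_{\Ac}=-\lambda H_{\Ac,\I}H_{\I,\I}^{-1}\tilde s+o(\lambda)$.

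\textbf{Proof of c).}
A sign-correct solution $\hat t$ at penalty $\hat\lambda\ge0$ has a subgradient $\hat g\in\partial R_n(\hat t)$ with
\begin{equation}
\label{eq:kkt}
\hat g_\I=-\hat\lambda\tilde s,\qquad\|\hat g_{\Ac}\|_\infty\le\hat\lambda .
\end{equation}

\emph{Solutions away from $\theta$.}
Fix $\delta>0$ and an outcome for which $R_n\to R$.
Suppose that such solutions with $\|\hat t-\theta\|\ge\delta$ exist for infinitely many $n$.
They are bounded, because $R_n(\hat t)\le R_n(0)$ and $R$ has bounded level sets.
Then $\hat g$ and $\hat\lambda$ are bounded as well, and a limit point $(t,g,\lambda)$ satisfies \eqref{eq:kkt} with $g\in\partial R(t)$.
If $\lambda=0$, then $g=0$ and $t=\theta$, which is impossible.
If $\lambda>0$, then $\lambda$ is admissible and $\eta(\lambda)\ge0$, contrary to the hypothesis.
So the probability that such a solution exists tends to zero.

\emph{A linearization near $\theta$.}
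Let $W_n=\nabla R_n(\theta)$, so that $\sqrt nW_n$ converges in law to $W\sim N(0,J)$.
We claim that for each $\eps>0$ there is $\delta>0$ such that, with probability tending to one,
\begin{equation}
\label{eq:linear}
\|g-W_n-H(t-\theta)\|\le\eps\big(\|t-\theta\|+n^{-1/2}\big)
\quad\text{for all }\|t-\theta\|\le\delta,\ g\in\partial R_n(t).
\end{equation}
We apply the convexity argument of \citet{pollard} and \citet{niemiro} on all dyadic scales.
By the facts above, there are a finite set $U$ and $\eps'>0$ with the following property: if a finite convex function is within $\eps'$ of $\frac12u^{T}Hu$ on $U$, then its subgradients at each $\|u\|\le1$ are within $\eps/2$ of $Hu$.
Consider
\[
f_k(u)=\rho_k^{-2}\big[R_n(\theta+\rho_ku)-R_n(\theta)-\rho_kW_n^{T}u\big],\qquad\rho_k=2^kn^{-1/2}\le2\delta,\quad k\ge0.
\]
For small $\delta$ and $u\in U$, the mean of $f_k(u)$ is within $\eps'/2$ of $\frac12u^{T}Hu$.
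Its variance is at most $4^{-k}\omega(\rho_k)$, where
\[
\omega(\rho)=\max_{u\in U}\bbE\Big[\frac{L(Z,\theta+\rho u)-L(Z,\theta)}{\rho}-u^{T}\nabla L(Z,\theta)\Big]^2 .
\]
By convexity, L1 and dominated convergence, $\omega(\rho)$ is finite and decreases to zero as $\rho\downarrow0$.
Thus $\sum_{k:\rho_k\le2\delta}4^{-k}\omega(\rho_k)\to0$.
By Chebyshev's inequality, with probability tending to one all the $f_k$ are within $\eps'$ of $\frac12u^{T}Hu$ on $U$.
Using the least $k$ with $\rho_k\ge\|t-\theta\|$ gives \eqref{eq:linear}.

\emph{Solutions near $\theta$.}
Choose $j\in\Ac$ and a sign $\varsigma$ with $\varsigma H_{j,\I}H_{\I,\I}^{-1}\tilde s=1+|\eta_0|$.
Define $e$ by $e_j=\varsigma$ and $e_\I=-\varsigma H_{\I,\I}^{-1}H_{\I,j}$, with all other entries zero.
Then $e^{T}H(\hat t-\theta)=0$, and \eqref{eq:kkt} gives $e^{T}\hat g\ge|\eta_0|\hat\lambda$.
For small $\eps$, the $\I$ coordinates of \eqref{eq:linear} give $\|\hat t-\theta\|\le C(\hat\lambda+\|W_n\|+n^{-1/2})$, with $C$ depending only on $H$ and $q$.
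Therefore, for another such constant $C'$ and for $C'\eps\le|\eta_0|$,
\[
e^{T}W_n\ \ge\ |\eta_0|\hat\lambda-C'\eps\big(\hat\lambda+\|W_n\|+n^{-1/2}\big)\ \ge\ -C'\eps\big(\|W_n\|+n^{-1/2}\big).
\]
It follows that $\limsup_n\bbP(\calE_n)\le\bbP\big(e^{T}W\ge-C'\eps(\|W\|+1)\big)$.
Since $e^{T}Je>0$, the right side tends to $\frac12$ as $\eps\downarrow0$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:elliptical}}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
Let $m=\sigma$ for logistic regression and $m=\Psi'$ otherwise, so that $m'>0$.
In both cases LA holds, $R$ is strictly convex, and
\[
\nabla R(t)=\bbE\big[\{m(a+b^{T}X)-m(\alpha+\beta^{T}X)\}\,(1,X)\big].
\]

\textbf{(i) implies (ii).}
For elliptical predictors, $\bbE[X_{\Ac}\mid X_\A]=\Gamma X_\A$ for a matrix $\Gamma$ \citep{cambanis}.
Hence $\nabla_{\Ac}R(t)=\Gamma\,\nabla_\A R(t)$ whenever $b_{\Ac}=0$, and $\eta(\lambda)=1-\|\Gamma s\|_\infty$ for every admissible $\lambda$.
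Parts (b) and (c) of Theorem~\ref{thm:criterion} give (ii).

\textbf{(ii) implies (i).}
We may assume $\Sigma=I_p$. Suppose that $X^0$ is not elliptical.
We first find orthonormal $u,v$ and numbers $a_0$ and $c_0>0$ such that $U=u^{T}X^0$ and $V=v^{T}X^0$ satisfy
\begin{equation}
\label{eq:nonzero}
\bbE[m(a_0+c_0U)V]\ne0 .
\end{equation}
If there were none, we would have $\bbE[V\mid U]=0$ for all orthonormal $u,v$.
For $m=\sigma$, this follows by taking $a_0=-c_0x$ and $c_0\to\infty$, which gives $\bbE[V;U>x]=0$ for every $x$ that is not an atom of $U$.
In the other case $\Psi$ is not a polynomial, because only Gaussian and degenerate laws have polynomial cumulant generating functions \citep{marcinkiewicz}.
Differentiating $k$ times in $c_0$ at zero then gives $\bbE[U^kV]=0$ for all $k$, which suffices because $U$ is bounded.
But if $\bbE[V\mid U]=0$ for all $u,v$, the gradient of the characteristic function of $X^0$ is everywhere radial.
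That function is then constant on spheres, and $X^0$ is elliptical \citep{eaton}.
This proves \eqref{eq:nonzero}.

For $c\in[0,c_0]$, let $a(c)$ solve $\bbE m(a(c)+cU)=\bbE m(a_0+c_0U)$, and put
\[
f(c)=\bbE[m(a(c)+cU)U],\qquad h(c)=\bbE[m(a(c)+cU)V].
\]
These functions are continuously differentiable and vanish at $0$.
With $w=m'(a(c)+cU)$ and $\bar U=\bbE[wU]/\bbE w$,
\[
f'(c)=\bbE[w(U-\bar U)^2]>0,\qquad h'(c)=\bbE[w(U-\bar U)V].
\]
The ratio $h'/f'$ vanishes at $0$, and by \eqref{eq:nonzero} it does not vanish identically.
Let $B\in(0,c_0]$ maximize $|h'/f'|$, and choose the sign of $v$ so that $\kappa_1:=h'(B)/f'(B)>0$.
The number $\kappa_0:=h(B)/f(B)$ is a weighted average of $h'/f'$ over $[0,B]$, so $\kappa_0<\kappa_1$.
Choose $\tau>0$ with $\kappa_0<\tau<\kappa_1$ and $\kappa_0\tau>-1$, and let $\vartheta=2\arctan\tau$. Then
\begin{equation}
\label{eq:angle}
|\cos\vartheta+\kappa_0\sin\vartheta|<1<\cos\vartheta+\kappa_1\sin\vartheta .
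\end{equation}

Put $X_1=U$ and $X_2=U\cos\vartheta+V\sin\vartheta$.
The unit vectors $x$ with $|\bbE[m(a(B)+BU)\,x^{T}X^0]|<f(B)$ form an open subset of the sphere.
By \eqref{eq:angle}, this set contains the vector defining $X_2$.
It therefore spans $\bbR^p$, and we use it to choose $X_3,\dots,X_p$ so that $X$ is a standardization.

Take $\alpha=a(B)$ and $\beta=(B,0,\dots,0)$.
For $0<c<B$, the value $\lambda=f(B)-f(c)$ is regular, with $\theta(\lambda)=(a(c),c,0,\dots,0)$ and
\[
-\frac{\nabla_2R(\theta(\lambda))}{\lambda}=\cos\vartheta+\frac{h(B)-h(c)}{f(B)-f(c)}\sin\vartheta .
\]
Letting $c\uparrow B$ gives $\eta_0<0$, by \eqref{eq:angle} and Theorem~\ref{thm:criterion}(b).
Letting $c\downarrow0$ gives
\[
\eta(\lambda)\to1-\max_{j\ge2}\frac{|\bbE[m(a(B)+BU)X_j]|}{f(B)}>0 .
\]
By Theorem~\ref{thm:criterion}(a) the estimator is sparsistent, so (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
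Write $X=\zeta\mu\one+E$, with $\zeta$ a fair sign and $E\sim N(0,I_p)$ independent of it.
The variable $U=\sum_{k\in\A}X_k$ has density $f(u)\propto e^{-u^2/(2q)}\cosh(\mu u)$, and $\bbE[\zeta\mid U]=\tanh(\mu U)$.
For $0<c<B$, let $D_c(u)=\sigma(Bu)-\sigma(cu)$, which has the sign of $u$.

At $t=(0,c\one_\A)$, symmetry shows that the derivative of $R$ in the intercept is zero and that the derivatives in the active coordinates all equal $-\lambda_c$, where $\lambda_c=\bbE[D_c(U)U]/q>0$.
So $\lambda_c$ is regular.
For $j\in\Ac$ we have $-\nabla_jR(t)=\mu\bbE[D_c(U)\zeta]>0$.
For $k\in\A$, Gaussian integration by parts gives
\[
\lambda_c-\mu\bbE[D_c(U)\zeta]=\bbE[D_c(U)E_k]=\bbE D_c'(U).
\]
Hence
\[
\eta(\lambda_c)=\frac{\phi(B)-\phi(c)}{\lambda_c},\qquad\phi(c):=c\,\bbE\sigma'(cU)=\int\sigma'(z)f(z/c)\,dz .
\]

\textbf{Proof of a).}
Since $\phi(c)\le c/4$ and $\phi(B)>0$, the index is positive for small $c$, and Theorem~\ref{thm:criterion}(a) applies.
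Now let $p$ grow.
The minimizers $\hat t$ of $R_n(t)+\lambda_c\one^{T}b_\A$ subject to $b_{\Ac}=0$ converge to $(0,c\one_\A)$ and do not depend on $E_{\Ac}$.
For $j\in\Ac$,
\[
\nabla_jR_n(\hat t)=\frac\mu n\sum_i\hat d_i\zeta_i+\frac1n\sum_i\hat d_iE_{ij},
\]
where $\hat d_i\in[-1,1]$ is the derivative of the $i$th loss in the linear predictor.
The first term is free of $j$ and converges to $\nabla_jR(0,c\one_\A)$.
The second is conditionally Gaussian with mean zero and variance at most $1/n$, so its largest absolute value over $j$ tends to zero in probability when $\log p=o(n)$.
The argument following \eqref{eq:witness}, applied to $R_n$, shows that with probability tending to one every $\hat\theta_n(\lambda_c)$ is such a $\hat t$ and is sign-correct.

\textbf{Proof of b).}
Letting $c\uparrow B$ gives $\eta_0=q\phi'(B)/\bbE[\sigma'(BU)U^2]$.
By dominated convergence, as $B\to\infty$,
\[
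B^3\phi'(B)\to-f''(0)\int z^2\sigma'(z)\,dz,\qquad B^3\,\bbE[\sigma'(BU)U^2]\to f(0)\int z^2\sigma'(z)\,dz .
\]
So $\eta_0\to-qf''(0)/f(0)=1-q\mu^2$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:classifiers}}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If (iii) holds, then $F(b)=R(0,b)$ satisfies (i).
Suppose that (i) holds and $k<K$.
The optimality conditions give $-\nu z_k\in\partial F(\gamma_k)$, where $\nu\ge0$ and $z_k$ is a subgradient of $\|\cdot\|_1$ at $\gamma_k$.
For $l>k$ we have $F(\gamma_l)<F(\gamma_k)$, so $\nu z_k^{T}(\gamma_l-\gamma_k)>0$. This is (ii).

Assume (ii) from now on. Let $S_k$ be the support of $\gamma_k$, and put $z_K=\sign(\gamma_K)$.
Shrinking the entries of $z_k$ outside $S_k$ slightly, we may assume that they are less than $1$ in absolute value.
Let $\calZ_k$ consist of the vectors $z_k\pm\delta'e$, where $e$ runs over a basis of $\gamma_k^{\perp}$.
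This set has mean $z_k$ and spans $\bbR^p$.
For small $\delta'>0$ there is $\kappa>0$ such that every $z$ in the convex hull of $\calZ_k$ satisfies
\begin{equation}
\label{eq:cone}
z^{T}\gamma_k=r_k,\qquad z^{T}\gamma_l\ge r_k+2\kappa\ \ (l>k),\qquad\max_{j\notin S_k}|z_j|\le(1-\kappa)\min_{j\in S_k}|z_j| .
\end{equation}
We fix these sets and then take $\eps>0$ small.

\textbf{The SVM.}
For $z\in\calZ_k$, give each of the two points $(Y,X)=\pm(1,z/r_k)$ weight $\eps^kr_k/(2|\calZ_k|)$.
Give each of $\pm(-1,z_K/r_K)$ weight $\eps^Kr_K/4$.
Normalizing the weights only rescales $\lambda$, so we may take
\[
R(a,b)=\sum_{k=1}^{K}\eps^k\avg_{z\in\calZ_k,\,\pm}\big(r_k\pm r_ka-z^{T}b\big)_+
+\frac{\eps^K}{2}\avg_{\pm}\big(r_K\pm r_Ka+z_K^{T}b\big)_+ .
\]
Since $x_+=(x+|x|)/2$, the $k$th term of the sum equals
\[
\frac{\eps^k}{2}\big[r_k-z_k^{T}b+N_k(a,b-\gamma_k)\big],\qquad N_k(a,u):=\avg_{z\in\calZ_k,\,\pm}|{\pm r_ka}-z^{T}u|,
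\]
and $N_k$ is a norm.
Let $k<K$ and $\lambda_k=\eps^k/2$.
The $k$th term plus $\lambda_k\|b\|_1$ exceeds its value at $(0,\gamma_k)$ by at least $\eps^kN_k/2$.
The earlier terms are nonnegative and vanish near $(0,\gamma_k)$.
The remaining terms have Lipschitz constant $O(\eps^{k+1})$.
So $(0,\gamma_k)$ is the unique penalized minimizer.
For $k=K$ the same argument applies with the last term of $R$ in place of the penalty, because that term is at least $\eps^K(r_K+z_K^{T}b)/2$, with equality at $(0,\gamma_K)$.
This proves (iii).

For $k<K$, the $b$ part of any subgradient of $R$ at $(0,\gamma_k)$ is $-\eps^k(\nu z+O(\eps))$, with $\nu\in[0,1]$ and $z$ in the convex hull of $\calZ_k$.
If its entries on $S_k$ have absolute value $\lambda_k$, then by \eqref{eq:cone} the others are at most $(1-\kappa+O(\eps))\lambda_k$ in absolute value.
Lemma~\ref{lem:stable} gives (b).

\textbf{Logistic regression.}
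We use the fact that the logarithm of a logistic risk with large margins behaves like a maximum \citep[compare][]{rosset}.
For $k<K$ and $z\in\calZ_k$, give each of the points $X=\pm M\eps^kz$ weight $\exp\{M\eps^k(r_k+\kappa)\}$, and let $\bbP(Y=1\mid X)=\sigma(\gamma_K^{T}X)$.
The risk is strictly convex and even in $a$, so the intercept is zero along the population path.
The point $x$ contributes its weight times $\sigma(x^{T}\gamma_K)\ell(x^{T}b)+\sigma(-x^{T}\gamma_K)\ell(-x^{T}b)$.
Thus, as $M\to\infty$, uniformly on compact sets,
\[
\frac1M\log R(0,b)\ \to\ Q(b):=\max_{l<K,\ z\in\calZ_l}\eps^l\Big[r_l+\kappa-\min\{(z^{T}b)_+,\,z^{T}\gamma_K\}\Big].
\]

Fix $k<K$. At $b=\gamma_k$, the terms with $l=k$ equal $\kappa\eps^k$, those with $l<k$ are negative, and those with $l>k$ are $O(\eps^{k+1})$.
If $\|b\|_1\le r_k$ and $b\ne\gamma_k$, then some $z\in\calZ_k$ has $z^{T}b<r_k$, because the average of these numbers is at most $r_k$ and $\calZ_k$ spans $\bbR^p$.
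Hence $Q(b)>Q(\gamma_k)$ for all such $b$.
The minimizer $b_M$ of $R(0,\cdot)$ on $\{\|b\|_1\le r_k\}$ therefore converges to $\gamma_k$.

Since $r_k<r_K$, the point $b_M$ has norm $r_k$ and is the penalized minimizer for $\lambda_k=\|\nabla_bR(0,b_M)\|_\infty>0$.
These values decrease with $k$.
The vector $-\nabla_bR(0,b_M)$ is the weighted sum of the terms $[\sigma(x^{T}\gamma_K)-\sigma(x^{T}b_M)]x$.
Those with $l=k$ are positive multiples of elements of $\calZ_k$, of size $\exp\{M(\kappa\eps^k+o(1))\}$.
By the comparison above, all the others are exponentially smaller.
By \eqref{eq:cone}, for large $M$ we have $|\nabla_jR(0,b_M)|<\lambda_k$ for $j\notin S_k$, and these coordinates of $b_M$ vanish.
This proves (a), and Lemma~\ref{lem:stable} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $X$ has a density, $R$ is differentiable wherever $b\ne0$.
It is not affine on any segment of such points.
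Indeed, the two half-spaces $\{x:y(a+b^{T}x)<1\}$, $y=\pm1$, determine $(a,b)$, so a set of observations of positive probability crosses the kink of the loss along the segment.

As $\calS(\lambda)$ shrinks to $\theta$, we can fix a small regular $\lambda$. Let $(a,b)=\theta(\lambda)$.
This point differs from $\theta$, so $\|b\|_1<\|\beta\|_1$.
There is a point $(y,x)$ with
\begin{equation}
\label{eq:between}
y(a+b^{T}x)<1<y(\alpha+\beta^{T}x).
\end{equation}
Otherwise the slab $\{|a+b^{T}x|<1\}$ would lie inside $\{|\alpha+\beta^{T}x|\le1\}$, which forces $b=c\beta$ with $|c|\ge1$.
Condition \eqref{eq:between} involves only $y$ and $x_\A$, which we now fix.

Let $\eps'=\eps/(1-\eps)$.
Up to the factor $1-\eps$, the new risk is $R_\eps(t')=R(t')+\eps'\ell(y(a'+x^{T}b'))$.
It equals $R$ near $\theta$, and so has the unique minimizer $\theta$.
The set $\calS(\lambda)$ for $R_\eps$ does not depend on $x_{\Ac}$.
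For small $\eps$ it is a single sign-correct point $t_\eps$ that still satisfies the first inequality in \eqref{eq:between}.
Take $x_{\Ac}=y\nabla_{\Ac}R(t_\eps)/\eps'$.
Then $\nabla_{\Ac}R_\eps(t_\eps)=0$, and Theorem~\ref{thm:criterion}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We treat the two classifiers together and write $r_-=\max(-r,0)$.

\textbf{Step 1: the risk of one segment.}
Let $u=0$ or $u\ge1$, let $\bbP(Y=1\mid V)=G(uV)$, and define
\[
\Phi_u(a,r)=\bbE\,\ell\big(Y(a+rV)\big),\qquad\varphi_u(r)=\Phi_u(0,r).
\]
Up to normalization, the risk of a segment design is $\sum_i\pi_i\Phi_{u_i}(a,x_i^{T}b)$ with $u_i=x_i^{T}\beta$.
The function $\Phi_u$ is convex, even in $a$, and differentiable for $|a|<1$. Moreover:
\begin{enumerate}
\item[S1.] $|\varphi_u'|\le1$ and $\varphi_u'(u)=0$.
\item[S2.] For $r>\frac12$, $\Phi_u$ is twice continuously differentiable near $(0,r)$ with positive definite Hessian, and $\varphi_u''(r)\le r^{-3}$.
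\item[S3.] $\big|\varphi_0(r)-|r|/2\big|\le1$, and $|\varphi_u(r)-r_-|\le1+|r|/u^2$ for $u\ge1$.
\item[S4.] $\varphi_u'(r)\le-\frac14$ for $u\ge2$ and $r\le0$.
\end{enumerate}
To check these, note that $YV$ has density $G(uz)/2$ on $[-2,2]$ and that $\bbE|V|=1$.
For the logistic loss, $\varphi_u'(r)=\bbE[V\{\sigma(rV)-\sigma(uV)\}]$ and $\varphi_u''(r)\le\pi^2/(12r^3)$ for $r>0$.
For the hinge loss, $\varphi_u'=-\bbE[YV]$ on $[-\frac12,\frac12]$, while for $r>\frac12$
\[
\varphi_u'(r)=-\frac12\int_{-2}^{1/r}zG(uz)\,dz,\qquad\varphi_u''(r)=\frac{G(u/r)}{2r^3}.
\]
At $r=u\ge1$ the integral is a multiple of $\int_{-2}^{1}z(2+z)\,dz=0$.
The Hessian of $\Phi_u$ at $(0,r)$ is a positive combination of the outer squares of the vectors $(1,\pm1/r)$.
This gives S1 and S2.
For both losses, $r_-\le\ell(r)\le r_-+1$ and $\bbE(rYV)_-=r_-+r\chi_u$, where $\chi_u=\bbE(YV)_-$.
Here $\chi_0=\frac12$, and for $u\ge1$ we have $\chi_u\le(2u^2)^{-1}\int_0^\infty zG(-z)\,dz\le(2u^2)^{-1}$.
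This gives S3.
Finally, S4 follows from $\varphi_u'(0)=\ell'(0)(1-2\chi_u)$ and $\ell'(0)\le-\frac12$.

\textbf{Step 2: a program with one real input.}
We iterate a tent map, as in \citet{telgarsky}.
Given $c_1,\dots,c_N$ and $\xi\in\bbR$, put $\xi_1=\xi$, $\xi_{i+1}=2|\xi_i|-1$, and
\[
h_i=|2^N\xi_i+1|-|2^N\xi_i-1|\in[-2,2],\qquad
P(\xi)=\Big|\sum_ic_ih_i\Big|+\sum_ic_i(2-|h_i|).
\]
If $e_i\in\{-1,1\}$ satisfies $e_ih_i\ge0$ for each $i$, then $P(\xi)\ge2|\sum_ie_ic_i|$.
So $P\ge2$ on $\bbR$ when the instance has no solution.
If $(e_i)$ is a solution, set $\xi_N=e_N/2$ and $\xi_i=e_i(1+\xi_{i+1})/2$.
Backward induction gives $\min\{|\xi_i|,1-|\xi_i|\}\ge2^{-(N-i+1)}$.
Hence $h_i=2e_i$, and $P$ vanishes at a point $\xi^\circ\in(-1,1)$.
In either case $P(1)\ge2$.

The program takes $m=4N$ absolute values.
Denote their results, in order, by $y_1,\dots,y_m$.
Replace the input $\xi$ by $8d-7w$ and the constant $1$ by $w$.
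The program becomes
\[
y_k=|A_k(v)|\quad(k\le m),\qquad\text{with output }A_{m+1}(v),
\]
where $v=(d,w,y_1,\dots,y_m)$ and $A_k$ is a linear form in $d,w,y_1,\dots,y_{k-1}$ with integer coefficients.
Let the integer $K\ge2$ be the largest sum of absolute coefficients of these forms.
For $w>0$, the program run from $(d,w)$ has output $wP(8d/w-7)$.
Let $v^*$ be the result of running it from $d=w=1$, that is, from $\xi=1$.
By inspection, $A_k(v^*)\ge1$ for $k\le m$.

\textbf{Step 3: the design.}
Let $q=m+2$ and $p=q+1$. Identify $v$ with the active coefficients through
\[
b_1=\frac w4,\qquad b_{k+2}=\frac{w+y_k}{16mK^m}\quad(k\le m),\qquad\sum_{j\le q}b_j=d .
\]
Let $\beta$ correspond to $v=v^*$ and $b_p=0$.
Since $0<y_k^*\le K^m$, its first $q$ entries are positive, and so $s^{T}b_\A=d$.
Let $c_0\le1/32$ be a small positive rational absolute constant, and set
\[
\eps=c_0/K,\qquad\tau=\eps^{m+1},\qquad M=\eps^{-(2m+4)}.
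\]
We specify each $x_i$ by the linear form $x_i^{T}b$.
In the table, $\tilde A_k$ is $A_k$ with $d$ replaced by $d+2b_p$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
role & $x_i^{T}b$ & $\pi_i$ & $u_i=x_i^{T}\beta$\\\hline
input & $d+2b_p$ & $1$ & $1$\\
constant (two segments) & $w\pm b_p$ & $1/2$ each & $1$\\
gate $k\le m$ & $M(y_k-\tilde A_k)$ & $\eps^k/M$ & $0$\\
gate $k\le m$ & $M(y_k+\tilde A_k)$ & $\eps^k/M$ & at least $M$\\
output & $M(\tilde A_{m+1}-w-20b_p/\tau)$ & $\tau/M$ & at least $M$
\end{tabular}
\end{center}
All these numbers can be computed in polynomial time.
By S1, the risk of each segment is minimized at $(0,\beta)$.
The vectors $x_i$ with $u_i\ge1$ span $\bbR^p$, and the risk of a segment with $u_i=0$ is smooth near $(0,\beta)$.
By S2, $H$ exists and is positive definite.
So is $J$, because on each segment the score is a nonzero multiple of $(1,Vx_i)$ with positive probability and $V$ has a density.
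Thus LA holds with $\theta=(0,\beta)$.

\textbf{Step 4: the path runs the program.}
Let $\lambda>0$, and let $(a,v)\in\calS(\lambda)$ have $d\ge0$.
Since $R$ is even and convex in $a$, also $(0,v)\in\calS(\lambda)$, and $\nabla_vR(0,v)=(-\lambda,0,\dots,0)$.
Writing $r_i=x_i^{T}b$ and multiplying by $v-v^*$, we get
\begin{equation}
\label{eq:energy}
\lambda(1-d)=\sum_i\pi_i\,\varphi_{u_i}'(r_i)\,(r_i-u_i).
\end{equation}
Every term on the right is nonnegative, so $d\le1$.

The gate and output segments contribute at most $2K\sum_k\eps^k+2K\tau\le6c_0$ in absolute value to the derivative in $d$ or in $w$.
Hence $\lambda\le2$ and $|\varphi_1'(w)|\le6c_0$.
For small $c_0$, S1 and S2 give $|w-1|\le1/16$.
Then $\Phi_1(\cdot,w)$ has a strict minimum at $0$, so $a=0$ and $R$ is differentiable at our point.

Let $v'=(d,w,y')$ be the result of running the program from $(d,w)$, so that $\|v'\|_\infty\le2K^m$.
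Put $\Delta_k=|y_k-y_k'|$ and $\Delta=\max_k\Delta_k$.
By S3, the two segments of gate $k$ approximate $\eps^kg_k$, where
\[
g_k:=\tfrac12|y_k-A_k|+(y_k+A_k)_-\ \ge\ (A_k)_-+\tfrac12\big|y_k-|A_k|\big| ,
\]
with equality when $y_k=|A_k|$.
Since $|A_k(v)-A_k(v')|\le K\sum_{j<k}\Delta_j$, it follows that $g_k(v)-g_k(v')\ge\frac12\Delta_k-\frac32K\sum_{j<k}\Delta_j$.
Summing,
\[
\sum_k\eps^k\big[g_k(v)-g_k(v')\big]\ \ge\ \sum_k\eps^k\Delta_k\big(\tfrac12-3K\eps\big)\ \ge\ \frac{\eps^m\Delta}{4}.
\]
The output segment approximates $\tau(A_{m+1}-w)_-$, which changes by at most $\tau K\Delta$ between $v$ and $v'$.
The total error of these approximations at a point $v$ is at most $(1+2K\|v\|_\infty)/M$.
As $R(0,v)\le R(0,v')$, we conclude that
\[
\frac{\eps^m\Delta}{4}\ \le\ \tau K\Delta+\frac{2+2K(4K^m+\Delta)}{M}.
\]
Since $\tau K+2K/M\le\eps^m/8$, this gives $\Delta\le80K^{m+1}\eps^{m+4}\le\eps$. In particular,
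\begin{equation}
\label{eq:output}
\big|A_{m+1}(v)-wP(8d/w-7)\big|\le K\Delta\le\tfrac1{32}.
\end{equation}
Also $0<w+y_k\le4K^m$, so the coefficients $b_{k+2}$ are positive with sum at most $\frac14$.
If $d\ge\frac58$, then $b_2\ge\frac58-\frac{17}{64}-\frac14>0$, and the point is sign-correct.

\textbf{Step 5: the inactive predictor.}
Let $u$ be the value of $u_i$ for the output segment, and let $r=M(A_{m+1}(v)-w)$.
The two constant segments cancel in the derivative with respect to $b_p$, so
\begin{equation}
\label{eq:null}
\nabla_pR=-2\lambda-20\,\varphi_u'(r).
\end{equation}
Suppose that $r\ge M/2$.
By S1 and S2 there is an absolute constant $c'>0$ with $|\varphi_1'(d)|\ge c'(1-d)$ on $[0,1]$.
Keeping only the input term in \eqref{eq:energy} gives $1-d\le\lambda/c'$.
By S2 we have $|\varphi_u'(r)|\le8|r-u|/M^3$.
Keeping only the output term in \eqref{eq:energy} now gives
\[
\varphi_u'(r)^2\ \le\ \frac{8}{M^3}\,\varphi_u'(r)(r-u)\ \le\ \frac{8\lambda(1-d)}{\tau M^2}\ \le\ \frac{8\lambda^2}{c'\tau M^2}.
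\]
As $\tau M^2\ge c_0^{-2}$, a small $c_0$ ensures $20|\varphi_u'(r)|\le\lambda/2$. Thus
\begin{equation}
\label{eq:fail}
r\ge M/2\quad\Longrightarrow\quad\nabla_pR\le-\tfrac32\lambda .
\end{equation}

As $\lambda\downarrow0$, we have $v\to v^*$ and $r/M\to P(1)-1\ge1$.
So $\eta_0\le-\frac12$ for every instance.
If the instance has no solution, then \eqref{eq:output} gives $r/M\ge w-\frac1{32}\ge\frac12$ at every point considered in Step~4.
Hence $\eta(\lambda)\le-\frac12$ for all admissible $\lambda$, and Theorem~\ref{thm:criterion}(c) proves (b).

\textbf{Step 6: instances with a solution.}
For $d\in[\frac58,1)$, let $v[d]$ minimize $R(0,v)$ over $w$ and $y$, with $b_p=0$.
Then $(0,v[d])\in\calS(\lambda)$ for $\lambda=-\partial R/\partial d$.
This $\lambda$ is positive, because $\lambda(1-d)\ge R(0,v[d])-R(0,v^*)>0$.

We claim that $\calS(\lambda)$ has no other point.
For the logistic loss this follows from strict convexity.
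For the hinge loss, suppose that $\calS(\lambda)$ contains a line segment starting at $(0,v[d])$.
Every summand of the risk is affine on it.
By S2, $d$ and $w$ are constant on it, and $a=0$.
Let $y_k$ be the first coordinate that varies.
Both forms of gate $k$ then vary, so S2 and the evenness of $\varphi_0$ force $|M(y_k-A_k)|\le\frac12$ and $M(y_k+A_k)\le\frac12$.
On these ranges the first function of the gate has derivative $0$, and the second has derivative at most $-\frac14$, by S4 and the constancy of $\varphi_{u_i}'$ on $[-\frac12,\frac12]$.
The later gates and the output contribute at most $5c_0\eps^k$ to $\partial R/\partial y_k$.
So $\partial R/\partial y_k\le(5c_0-\frac14)\eps^k<0$, a contradiction.

Each such $\lambda$ is therefore regular, by Step~4.
Being unique and bounded, $v[d]$ is continuous on $[\frac58,1]$, where $v[1]=v^*$.
The quantity $8d/w-7$ is less than $-1$ at $d=\frac58$ and equals $1$ at $d=1$.
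It therefore equals $\xi^\circ$ at some $d^\circ<1$.
There \eqref{eq:output} gives $r<0$, so \eqref{eq:null}, S4 and $\lambda\le2$ give $\nabla_pR\ge1$.
For $d<1$ close to $1$, \eqref{eq:fail} gives $\nabla_pR<0$.
By continuity, $\nabla_pR=0$ for some $d\in(d^\circ,1)$.
The corresponding $\lambda$ has $\eta(\lambda)=1$, and Theorem~\ref{thm:criterion}(a) proves (a).
\end{proof}

\end{document}
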